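# From one open cover to Gwinner's variant of the Fan-KKM principle and to extended real-valued equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Gwinner's variant of the Fan-KKM principle. This theorem yields a common point for a KKM covering of a convex set under three assumptions: coercivity with respect to a compact convex subset, closedness of the values on polytopes, and a closure condition on intersections of values. The original proof passes to the limit twice, through two families of auxiliary problems. We show instead, with a single open cover, that a counterexample would restrict to a counterexample on a polytope. The only result quoted is the classical KKM theorem for a simplex. The closure condition is needed only for line segments, and the space need not be Hausdorff. Gwinner's general existence theorem for extended real-valued equilibria follows in a few lines.

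**MSC:** 47H10; 47J20; 49J40

**Keywords:** Fan-KKM principle; Open cover; Coercivity; Extended real-valued equilibria

## 1 Introduction

Fan [6] carried the theorem of Knaster, Kuratowski, and Mazurkiewicz (KKM) [11] over to closed-valued maps in topological vector spaces. The sets that arise from pseudomonotone variational inequalities need not be closed. For this reason Brézis, Nirenberg, and Stampacchia [1] asked only for closedness in finite dimensions, together with a condition on closures of intersections. Refinements are due to Chowdhury and Tan [3] and to Ding and Tarafdar [5]. Gwinner [10, Theorem 2.2] combined hypotheses of this kind with coercivity relative to a compact convex set. On this result he based an existence theory for equilibria and variational-hemivariational inequalities.

The proof in [10] builds a common point in stages: first on all polytopes, then on a directed family of compact convex sets, and finally on the whole domain. The second and third stages each need a limit argument and an application of the closure condition.

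The proof below constructs no intermediate solutions. If there is no common point, then every point $y$ has a neighborhood whose points are all excluded by the values on one line segment issuing from $y$. Coercivity lets us select finitely many of these neighborhoods so that *they cover the convex hull of their own segments*. On that polytope the classical KKM theorem would fail.

Section 2 contains the proof, a comparison with earlier work, and the application to equilibria. Section 3 closes with a remark on scope.

## 2 A covering proof of the Fan-KKM variant and the existence of extended real-valued equilibria

Let $X$ be a nonempty convex subset of a real topological vector space. No separation axiom is assumed, and compactness means that every open cover has a finite subcover. We write $\mathcal N(X)$ for the family of nonempty finite subsets of $X$ and $\operatorname{cl}_X$ for closure in $X$. A *polytope* is a set $\operatorname{Conv}N$ with $N\in\mathcal N(X)$, and $[x,y]=\operatorname{Conv}\{x,y\}$.

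A polytope is compact, being a continuous image of a simplex. If $C_0$ is compact and convex, then $\operatorname{Conv}(C_0\cup N)$ is also compact. Indeed, for $C_0\neq\emptyset$ it is the image of $[0,1]\times C_0\times\operatorname{Conv}N$ under $(t,c,q)\mapsto tc+(1-t)q$.

A map $M:X\to2^X$ is a *KKM covering* if $\operatorname{Conv}N\subset\bigcup_{x\in N}M(x)$ for all $N\in\mathcal N(X)$. For $D\subset X$ we put

$$P(D)=\{y\in X:\ y\in M(x)\text{ for all }x\in D\}.$$

Enlarging $D$ shrinks $P(D)$.

We use the following classical theorem [11].

**Theorem 2.1** *Let $F_1,\dots,F_n$ be closed subsets of the standard simplex $\Delta=\operatorname{Conv}\{e_1,\dots,e_n\}\subset\mathbb R^n$. If $\operatorname{Conv}\{e_i:i\in J\}\subset\bigcup_{i\in J}F_i$ for every nonempty $J\subset\{1,\dots,n\}$, then $F_1\cap\dots\cap F_n\ne\emptyset$.*

The next statement is [10, Theorem 2.2], with its hypotheses unchanged.

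**Theorem 2.2** *Let $M:X\to2^X$ be a KKM covering of a nonempty convex subset $X$ of a topological vector space. Assume that*

(i) *$L:=\operatorname{cl}_XP(C_0)$ is compact for some compact convex set $C_0\subset X$;*

(ii) *$M(x)\cap Q$ is closed in $Q$ whenever $Q\subset X$ is a polytope and $x\in Q$;*

(iii) *if $K\subset X$ is compact, $N\in\mathcal N(X)$, and $D$ is either $\operatorname{Conv}N$ or $\operatorname{Conv}(C_0\cup N)$, then*

$$K\cap D\cap\operatorname{cl}_XP(D)=K\cap D\cap P(D).$$

*Then $\bigcap_{x\in X}M(x)\neq\emptyset$.*

*Proof* Suppose not. For each $y\in X$ choose $x_y\in X$ with $y\notin M(x_y)$. If $y\notin L$, then $y\notin P(C_0)$, and we choose $x_y$ in $C_0$. Put

$$I_y=[y,x_y],\qquad U_y=X\setminus\operatorname{cl}_XP(I_y).$$

The set $U_y$ is open in $X$. Since $y\notin P(I_y)$, condition (iii) with $K=\{y\}$ and $D=I_y$ gives $y\in U_y$.

Choose $A\in\mathcal N(X)$ such that the sets $U_y$, $y\in A$, cover $L$, and form the nonempty compact convex set

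$$G=\operatorname{Conv}\Big(C_0\cup\bigcup_{y\in A}I_y\Big).$$

The sets $U_y$ with $y\in A\cup(G\setminus L)$ cover $G$. Each of these $y$ satisfies $I_y\subset G$: for $y\in A$ by definition, and for $y\in G\setminus L$ because $x_y\in C_0$. Take a finite subcover, indexed by $B$, and let $Q$ be the polytope $\operatorname{Conv}\bigcup_{y\in B}I_y$. Since $P(Q)\subset P(I_y)$ for $y\in B$, we have

$$Q\subset G\subset\bigcup_{y\in B}U_y\subset X\setminus P(Q).\tag{1}$$

By (1), the sets $M(x)\cap Q$, $x\in Q$, have no common point. By (ii), they are closed in the compact set $Q$. Hence there are $x_1,\dots,x_n\in Q$ with $Q\cap M(x_1)\cap\dots\cap M(x_n)=\emptyset$. Under the continuous map $p:\Delta\to Q$, $p(\lambda)=\sum_i\lambda_ix_i$, the preimages $F_i=p^{-1}(M(x_i)\cap Q)$ are closed and have no common point. They satisfy the covering hypothesis of Theorem 2.1 because $M$ is a KKM covering. This is a contradiction. □

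We now compare this argument with earlier ones. The proof in [10] starts from Fan's lemma and then runs the following procedure twice. It selects solutions over a directed family of subproblems, forms their tails, and obtains a cluster point from the finite intersection property. It then enlarges a subproblem to contain that point and applies (iii). The second run applies (iii) on the possibly infinite-dimensional sets $\operatorname{Conv}(C_0\cup N)$.

Both limit procedures are absent above. Compactness is used for the same three kinds of sets, but only to extract finite subfamilies for $L$, for one set $G$, and for one polytope $Q$. Condition (iii) enters once, for segments. The saving comes from choosing $x_y\in C_0$ outside $L$ at the outset, so that the same cover serves for both $L$ and $G$. Fan's lemma is not quoted either, since the last paragraph of the proof includes the part of his argument that is needed.

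The individual ingredients are known. Turning the absence of a solution into an open cover is familiar from Browder's fixed point theorem [2]. Coercivity through a compact convex set, and the enlargement of that set by finitely many points, appear in Fan [7]; see Park [12] for the history. Testing a closure condition along segments goes back to the minimax theorem in [1]. Closely related intersection theorems with nonclosed values and a compact convex coercivity set, including a segment form of the closure condition, are due to Fakhar and Zafarani [8, 9]. These last two papers are cited from memory, and the step-by-step comparison above is with [10] only. What we offer is the direct construction of the polytope in (1). We claim no priority for the statements.

The proof uses less than (i) and (iii), which gives the following corollary. Its coercivity condition is of the type used by Ding and Tan [4].

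**Corollary 2.1** *Let $M$ be a KKM covering of a nonempty convex subset $X$ of a topological vector space. Assume* (ii) *and the following:*

(i′) *there are a compact set $L\subset X$ and a compact convex set $C_0\subset X$ such that each $y\in X\setminus L$ lies outside $M(x)$ for some $x\in\operatorname{Conv}(C_0\cup\{y\})$;*

(iii′) *for all $x,y\in X$, if $y\in\operatorname{cl}_XP([x,y])$, then $y\in M(x)$.*

*Then $\bigcap_{x\in X}M(x)\ne\emptyset$.*

*Proof* In the preceding proof, choose $x_y$ according to (i′) when $y\notin L$. Condition (iii′) gives $y\in U_y$. For $y\in G\setminus L$ we still have $I_y\subset\operatorname{Conv}(C_0\cup\{y\})\subset G$. Nothing else changes. □

*Remark 2.1* Conditions (iii) and (iii′) are equivalent. Taking $K=\{y\}$ and $D=[x,y]$ in (iii) gives (iii′). Conversely, assume (iii′), let $D\subset X$ be any convex set, and let $y\in D\cap\operatorname{cl}_XP(D)$. For each $x\in D$ we have $P(D)\subset P([x,y])$, so $y\in M(x)$. Thus $y\in P(D)$, which proves (iii). In particular, the clause of (iii) about $\operatorname{Conv}(C_0\cup N)$ is redundant.

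Condition (i′), on the other hand, is strictly weaker than (i).

*Example 2.1* Let $X=[0,\infty)$ and $M(x)=X\setminus(x,x+1)$. Since $\operatorname{Conv}N\subset M(\max N)$, this is a KKM covering. Its values are closed, so (ii) and (iii′) hold. Condition (i′) holds with $L=C_0=\{0\}$. Condition (i) fails, because $P(C_0)$ contains a half-line for every bounded $C_0$.

We next recover the general existence theorem [10, Theorem 2.3], without its Hausdorff assumption.

**Theorem 2.3** *Let $C$ be a closed convex subset of a real topological vector space $E$. Let $f:C\to(-\infty,+\infty]$ with $f\not\equiv+\infty$, and let $\varphi:C\times C\to\mathbb R$ satisfy $\varphi(x,x)\ge0$ on $C$. Assume that*

$(A_1)$ *$f+\varphi(x,\cdot)$ is quasiconvex for each $x\in C$;*

$(A_2)$ *for some compact $\tilde K\subset E$ and some $\tilde z\in C\cap\tilde K$, we have $\varphi(x,\tilde z)+f(\tilde z)<f(x)$ whenever $x\in C\setminus\tilde K$;*

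$(A_3)$ *for each $y\in C$, the restriction of $f-\varphi(\cdot,y)$ to every polytope in $C$ is lower semicontinuous;*

$(A_4)$ *if $Q\subset C$ is a polytope, a net $(x_t)$ in $C$ converges to $x\in Q$, and $f(x_t)\le\varphi(x_t,y)+f(y)$ for all $t$ and all $y\in Q$, then $f(x)\le\varphi(x,y)+f(y)$ for all $y\in Q$.*

*Then some $\hat x\in C$ satisfies $\varphi(\hat x,y)+f(y)\ge f(\hat x)$ for all $y\in C$.*

*Proof* As in [10], take $X=C$ and

$$M(x)=\{y\in C:\ f(y)\le\varphi(y,x)+f(x)\}.$$

If some $y\in\operatorname{Conv}N$ belonged to none of the sets $M(x)$, $x\in N$, then $(A_1)$ would give

$$f(y)\le\varphi(y,y)+f(y)\le\max_{x\in N}\big[\varphi(y,x)+f(x)\big]<f(y).$$

This is impossible, also when $f(y)=+\infty$. So $M$ is a KKM covering.

Assumption $(A_2)$ gives (i′) with $C_0=\{\tilde z\}$ and the compact set $L=C\cap\tilde K$. Assumption $(A_3)$ gives (ii). If $y\in\operatorname{cl}_CP([x,y])$, then a net in $P([x,y])$ converges to $y$, and $(A_4)$ with $Q=[x,y]$ yields $y\in M(x)$. This is (iii′). Corollary 2.1 now provides a common point $\hat x$ of the values of $M$, as required. □

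## 3 Concluding remarks

Theorems 2.2 and 2.3 are the two general results on which the existence theory in [10] rests, and both have been proved here at full strength from Theorem 2.1. We have not revisited the later applications in that paper. When using either theorem, it suffices to verify the closure condition, (iii) or $(A_4)$ respectively, on line segments.
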